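# Frequency drift, delay resonance and exact synchrony in networks of pulse coupled oscillators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when pulse coupled oscillators can converge to exact synchrony while their natural frequencies vary arbitrarily within a fixed band. On a connected graph with fixed symmetric delays, this is possible if and only if the delays avoid an explicit resonance. Two incommensurate delays always suffice, while equal delays suffice precisely on non-bipartite graphs. One deterministic rule handles every non-resonant network. It sends identical pulses at a bounded rate and knows neither the graph nor the delays, apart from an upper bound on the latter. It does require memory, distinct serial numbers, a clean start, and the ability to emit and count arbitrarily close pulses. When the delays also jitter by a small known amount $u$, the rule attains the least possible skew up to a graph-dependent factor. For almost all delays on $m\ge2$ links this skew is $u^{1-1/m+o(1)}$. For the same delays without jitter, the skew in the $n$th cycle is $n^{1-m+o(1)}$, which is optimal at a bounded pulse rate and bounded mean period.

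---

Pulse coupled oscillators (PCOs) coordinate through nothing more than the arrival times of identical signals. This economy has made them both a standard model of biological synchrony [1] and a basis for clock synchronization in sensor networks [2]. For oscillators with a common frequency there are now convergence theorems that allow delays and complex topologies [3,4], or arbitrary initial phases [4,5].

Nishimura [6] asked whether exact synchrony survives when delays are combined with unequal frequencies. He argued that it does if oscillators slowly adjust their frequencies, using a known common delay as the standard. In his simulations with unequal delays the frequencies still converged, but the phases did not. Frequency adjustment has since been made resilient to misbehaving oscillators [7], and clocks that exchange timestamps can be synchronized exactly over unknown symmetric delays [8].

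These results treat a natural frequency as a constant, to be corrected once. Real frequencies keep changing, and a correction learned in one cycle may be wrong in the next. In distributed computing, drift is accordingly counted as a source of permanent error. The best accuracy obtainable from a given pattern of messages with known delay bounds is understood [9,10], and recent work improves accuracy when the errors change slowly [11]. This leaves a basic question: can a network that chooses its own pattern of pulses, but does not know its delays, reach exact synchrony under arbitrary drift?

This paper gives a complete answer for symmetric delays. The only obstruction is a standing wave of drift that no oscillator can detect, and such a wave exists only when the delays satisfy an arithmetic condition. Unequal delays are therefore a resource: on a tree or a square grid, exact synchrony under drift is impossible without them. We first analyze the standing wave and derive a general lower bound. Next, we construct a rule that meets the bound by racing pulses along different walks. Finally, we find sharp power laws for typical delays.

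Two older ideas lie behind the construction. A bouncing signal was used as a clock by Marzke and Wheeler [12], and the common divisor of loop lengths is known to govern zero-lag synchrony in particular delay-coupled models [3,13].

Consider a connected undirected graph $G=(V,E)$ with $N\ge2$ oscillators and $m$ edges. Each oscillator is switched on at an arbitrary time, or by the first pulse to reach it if that is sooner. Time is measured from the first switch-on. Oscillator $i$ has a *free phase* $\phi_i$ that starts at $0$, is never reset, and obeys $d\phi_i/dt=\omega_i(t)$. The natural frequency $\omega_i$ is any measurable function with values in $[1,\vartheta]$, where $1<\vartheta\le2$. Put
$$\rho=\frac{\vartheta-1}{\vartheta+1}\le\frac13 .$$

A pulse travels to all neighbors of its sender. It crosses edge $e$, in either direction, in a time lying in $[\tau_e-u,\tau_e+u]$, where $0\le u<\tau_e$ and $\tau_e+u\le\frac14$. Pulses do not reveal their sender, and all arrivals are counted, including coincident ones. A *run* is a choice of switch-on times, frequencies and travel times.

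A *rule* tells an oscillator when to emit a pulse and when to *tick*. It may use the oscillator's serial number, its free phase, and the free phases at which pulses have arrived. Serial numbers are distinct positive integers. Phase resetting curves, frequency response curves and internally timed quiescent periods are all special cases. We require finitely many events in bounded time and infinitely many ticks at each oscillator. The ticks are the events to be synchronized. Writing $t_i^n$ for the $n$th tick of $i$, the worst-case skew is
$$S_n=\sup_{\text{runs}}\ \max_{i,j}|t_i^n-t_j^n| .$$

Call the network *resonant* if there are $h>0$ and signs $\chi_i=\pm1$, not all equal, such that on every edge
$$\tau_{ij}/h\in\mathbb Z,\qquad (-1)^{\tau_{ij}/h}=\chi_i\chi_j . \tag{1}$$
A single pair is always resonant. A network with equal delays is resonant exactly when it is bipartite. A network with two delays in irrational ratio is never resonant. Let $T=2\sum_e\tau_e$.

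**Theorem 1.** *Let $u=0$. There is one rule, depending only on $\vartheta$, such that on every non-resonant network it emits pulses at a bounded rate and, in every run,*
$$t_i^n=t_*+nT+o(1)\qquad\text{for all } i,$$
*with $t_*$ independent of $i$. On a resonant network, every rule has a run in which $\max_{i,j}|t_i^n-t_j^n|$ does not tend to zero. The frequencies in that run can be taken smooth, periodic and arbitrarily close to a common constant.*

To quantify this, let $A_{ij}$ be the set of $a\in\mathbb Z^E$ for which $\sum_{e\ni v}a_e$ is odd exactly when $v\in\{i,j\}$. An example is the vector that counts how often a walk from $i$ to $j$ uses each edge. With $\|a\|=\sum_e|a_e|$, define
$$D=\max_{i\ne j}\ \inf_{a\in A_{ij}}\big(\rho\,|a\cdot\tau|+u\|a\|\big). \tag{2}$$

**Theorem 2.** *Every rule has $S_n\ge D$ for all $n$. There is one rule, depending only on $\vartheta$ and $u$, that has a bounded pulse rate, satisfies $t_i^n=O(n)$, and achieves $\limsup_nS_n\le CD$ whenever $u\le c\min_e\tau_e$. The constants $c,C>0$ depend only on $G$.*

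Call the delays *generic* if for every $\epsilon>0$ there is $c_\epsilon>0$ with
$$|a\cdot\tau|\ge c_\epsilon\|a\|^{1-m-\epsilon}\qquad\text{for all nonzero }a\in\mathbb Z^E. \tag{3}$$
We will see that almost all delays are generic, as are propagation delays for almost all placements of the oscillators in the plane.

**Theorem 3.** *Fix $\vartheta$ and a network with $m\ge2$ generic delays. Then $D=u^{1-1/m+o(1)}$ as $u\to0$. At $u=0$ the rule of Theorem 2 has $S_n\le n^{1-m+o(1)}$, while every rule that emits $O(t)$ pulses by time $t$ and has $t_i^n=O(n)$ satisfies $S_n\ge n^{1-m-o(1)}$.*

All the lower bounds remain valid if the rule is tailored to the network and its pulses carry arbitrary messages.

We begin with the obstruction, using the shifting method of [9]. In the *reference run*, all oscillators start at time $0$, all frequencies equal $1+\rho$, and all travel times equal $\tau_e$. Take Lipschitz functions $\psi_v$ with $|\psi_v'-1|\le\rho$, and move every event at oscillator $v$ from time $t$ to time $\psi_v(t)$, keeping its free phase. The new frequencies are $(1+\rho)/\psi_v'\in[1,\vartheta]$. Suppose that for every pulse sent from $v$ to $w$ at a time $t$,
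$$|\psi_w(t+\tau_{vw})-\psi_v(t)-\tau_{vw}|\le u. \tag{4}$$
Then the new travel times are allowed, and each oscillator observes exactly what it observed before. The moved events therefore form another run of the same rule.

For a pair with delay $\tau$, one can move the two oscillators by opposite sinusoids of period $2\tau$. A pulse that leaves late then also arrives late, by the same amount. Resonance allows this on a whole network. Given (1), put
$$\psi_v(t)=t+\gamma\chi_v\sin(\pi t/h+\theta),\qquad 0<\gamma\le\rho h/\pi .$$
The left side of (4) vanishes identically. Choose $i,j$ with $\chi_i=1$ and $\chi_j=-1$. If $t_i^n-t_j^n$ does not tend to zero in the reference run, we are done. Otherwise the corresponding difference in the moved run is
$$2\gamma\sin(\pi t_i^n/h+\theta)+o(1).$$
This cannot tend to zero for both $\theta=0$ and $\theta=\pi/2$. Since $\gamma$ may be arbitrarily small, the negative half of Theorem 1 follows.

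Next, we check that at $u=0$ every non-resonant network has $D=0$. Each $A_{ij}$ is invariant under adding an element of $2\mathbb Z^E$ or the indicator vector of a cycle. If two delays have irrational ratio, the numbers $2b\cdot\tau$ with $b\in\mathbb Z^E$ are dense, so $D=0$. Otherwise let $h$ be the greatest common divisor of the delays, so that these numbers form $2h\mathbb Z$.

If some cycle has length an odd multiple of $h$, then every $A_{ij}$ contains a vector with $a\cdot\tau\in2h\mathbb Z$, and hence one with $a\cdot\tau=0$. If no cycle does, there are signs satisfying (1). They are not all equal, because some $\tau_e/h$ is odd. In this last case the network is resonant. Moreover $a\cdot\tau/h$ is odd on $A_{ij}$ exactly when $\chi_i\ne\chi_j$, so $D=\rho h$.

The general lower bound uses the shortest-path method of Patt-Shamir and Rajsbaum [10]. Fix $i\ne j$ and $n$, and in the reference run let $t^\dagger=\max(t_i^n,t_j^n)+2N+1$. Let $P$ be $N$ plus the number of edge crossings made by pulses emitted up to time $t^\dagger$. We claim that
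$$S_n\ge D_P:=\min\{\rho|a\cdot\tau|+u\|a\|:\ a\in A_{ij},\ \|a\|\le P\}. \tag{5}$$
A simple path from $i$ to $j$ shows that $D_P\le N$.

Consider paths through the points $(v,t)$. Moving a time $\Delta$ at a fixed oscillator costs $\rho|\Delta|$. Following one of the counted crossings, forward or backward in time, costs $u$. Let $\Phi_v(t)$ be the smaller of $D_P$ and the least cost of reaching $(v,t)$ from $(i,t_i^n)$.

A cheapest path to $(j,t_j^n)$ need not use any crossing twice. Counting its forward crossings as $+1$ and its backward crossings as $-1$ gives a vector $a\in A_{ij}$ with $\|a\|\le P$. Its other moves have total length at least $|t_j^n-t_i^n-a\cdot\tau|$. Hence
$$\Phi_j(t_j^n)\ge D_P-\rho|t_j^n-t_i^n|,\qquad \Phi_i(t_i^n)=0 .$$

The function $\Phi$ is $\rho$-Lipschitz in time and changes by at most $u$ along a counted crossing. For either choice of sign, $\psi_v(t)=t\pm\Phi_v(t)$ thus satisfies (4) for all pulses emitted by $t^\dagger$. It defines a valid run up to time $t^\dagger-N$, which is later than both moved ticks, and we continue that run arbitrarily. For one of the signs the two ticks differ by $|t_j^n-t_i^n|+\Phi_j(t_j^n)\ge D_P$. This proves (5), and with it $S_n\ge D$.

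We now turn to the rule. Its principle can be seen on a path of three oscillators whose two delays are $1$ and $\sqrt2$ in some unit. Let the middle oscillator start a signal bouncing on each link. After $17$ crossings the first signal is at an end of the path. After $12$ crossings the second is back in the middle. These events occur at different oscillators only $17-12\sqrt2<0.03$ apart, whatever the frequencies have done. The rule must find such coincidences without knowing the delays, and turn them into a steady rhythm.

Below, $c,c_1,C,C_1,C_2$ are positive constants that depend only on $G$. A constant $C'$ may also depend on $\tau$, $\vartheta$ and $\epsilon$, but never on the run. We assume $u\le c\min_e\tau_e$ with $c\le\frac12$.

First we describe the walks that will be used. The *root* $o$ is the oscillator with the least serial number. Fix a *tour*, a closed walk from $o$ that crosses each edge once in each direction. Its length is $T$. A *loop* is the tour followed by a closed walk from $o$, possibly empty, that uses each edge at most six times. There are finitely many loops. A *route* is a concatenation of loops.

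Call $z\in\mathbb Z^E$ *even* if $\sum_{e\ni v}z_e$ is even at every $v$. For every even $z$ and every integer $q\ge3(\|z\|_\infty+1)$, there is a route with
$$\text{length } qT+z\cdot\tau\quad\text{and at most } 3mq \text{ hops}. \tag{6}$$
Indeed, $z$ is a sum of at most $\|z\|_\infty+1$ even vectors, namely its reduction modulo $2$ and vectors with entries in $\{-2,0,2\}$. Adding $4$ to each entry of a summand $z'$ gives the edge multiplicities of a connected multigraph with even degrees. The tour followed by an Euler circuit of this multigraph is a loop of length $3T+z'\cdot\tau$. Concatenating these loops and padding with tours gives (6). The route can be computed without knowing $\tau$.

Next we arrange for identical pulses to carry *tokens* along routes. Information is encoded in the number of pulses, as in [14]. Fix an enumeration of all finite strings, which we call tags. To send the $\ell$th tag at free phase $x$, an oscillator emits a burst of $2^\ell$ pulses, the first immediately and all within a phase interval $e^{-2x-3}$.

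A receiver groups its arrivals into clusters. It closes a cluster after a silence of phase length $4u+4e^{-y}$, where $y$ is its free phase at the latest arrival. It then reads a set of tags from the binary digits of the number of pulses in the cluster. Every tag includes its sender's serial number.

At switch-on, each oscillator sends its serial number. Neighbors therefore start within time $\frac14$ of each other, and all oscillators start by time $N/4$. A pulse of a burst begun at phase $x$ is then heard at a phase $y\le2x+3$. The silence needed to close the cluster after that pulse lasts at least $2u+2e^{-2x-3}$ in real time. The burst's arrivals span at most $2u+e^{-2x-3}$, so no burst is split between clusters.

Once its free phase reaches $2$ and any open cluster has closed, an oscillator has heard from all its neighbors. It sends their list, and each oscillator forwards each list once. An oscillator knows $G$ when it holds the list of every serial number mentioned. From then on the root directs everything.

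The root uses $2N+2$ token labels, each held by at most one token at a time. A token's tag gives its label, its current loop, its position on that loop, and whether it orders a tick. The next oscillator on the loop forwards the token as soon as it decodes the tag. At the end of each loop, the root either chooses the token's next loop or retires it.

Decoding is correct provided no cluster contains the same tag twice. We verify this by induction in time. The tags used to discover $G$ are never repeated. Suppose $j$ sends a token tag at times $t_1<t_2$, and let $v$ be any neighbor of $j$. Every loop begins with the tour. So at some time in $[t_1,t_2)$, oscillator $j$ passed a token with this label to $v$, and $v$ decoded it by time $t_2$.

The first pulse sent at $t_1$ reaches $v$ at most $2u$ after a pulse of that hand-over, and hence before the hand-over's cluster closes. The burst sent at $t_2$ arrives after that cluster closes. The two bursts thus lie in different clusters.

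The number of tags ever used, and so the number of bursts in a cluster, is bounded in terms of $G$. A burst sent near time $t$ prolongs a cluster by at most $C(u+e^{-t})$. Consequently, a hop across $e$ begun at time $t$ is completed and decoded after a time
$$\tau_e\pm\eta(t),\qquad \eta(t)=C_1(u+e^{-t}), \tag{7}$$
where $\pm$ denotes an error of at most that size. Every hop takes at least $\tau_e/2$, so the pulse rate is bounded. For the same reason, the terms $e^{-t}$ along a route begun after time $s$ sum to at most $C'e^{-s}$.

The root can bound these errors itself. Its free phase is at most $2t$, so $\eta(t)\le C_1\nu$, where $\nu=u+e^{-\phi_o(t)/2}$. Before going further, it waits until it can certify that
$$\nu\le c_1T \tag{8}$$
for a small constant $c_1$ chosen below. To do so, it sends a token around the tour repeatedly until a lap takes at least $(2/c_1+4mC_1)\nu$ in phase, with $\nu$ read at the start of the lap. A lap takes between $T-2mC_1\nu$ and $2(T+2mC_1\nu)$ in phase. Passing the test therefore implies (8), and if $c$ is small enough the test is passed by time $C'$.

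With tokens available, the root can measure any integer combination of the delays. To *race* a nonzero $a\in\mathbb Z^E$, it sets $q=3(2\|a\|_\infty+1)$ and launches two tokens together, on routes of lengths $qT+2a\cdot\tau$ and $qT$. Let $Y$ be its free phase when the first returns minus its free phase when the second returns. It records
$$\hat x=\frac{Y}{1+\vartheta},\qquad \text{score}=\rho|\hat x|+\nu\|a\|,$$
with $\nu$ read at the launch. The same race gives a record for $-a$, with estimate $-\hat x$. By (6) and (7), $|\hat x-a\cdot\tau|\le\rho|a\cdot\tau|+C\nu\|a\|$. Since $\rho\le\frac13$, this gives
$$|\hat x-a\cdot\tau|\le C\cdot\text{score},\qquad \text{score}\le C\big(\rho|a\cdot\tau|+\nu\|a\|\big). \tag{9}$$

Let $p_i$ count the edges of the tour up to its first visit to $i$. Thus $p_o=0$, and $p_i\in A_{oi}$ for $i\neq o$. The root first races the nonzero $p_i$. It then runs races back to back forever, using two of its labels. We specify their order later. For now we need only the following property.

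(∗) *For each nonzero $a$ and each $t$, some race of $a$ starts after time $t$ and ends by a deadline that does not depend on the run.*

Meanwhile, the ticks are produced by *generations* of $N$ tokens, one token for each oscillator. Generation $0$ is launched once the $p_i$ have been raced. At the launch time $s_k$ of generation $k$, the root picks for each $i\ne o$ a record of least score among those with vector in $A_{oi}$. Call its vector $a_i$, with the sign chosen so that $\hat x_i\le0$, and put $a_o=0$ and $\hat x_o=0$. Let $\sigma_k$ be the largest chosen score, and set
$$q_k=\max\{\lceil q_{k-1}/2\rceil,\ C_2\max_i\|a_i\|\},\qquad q_{-1}=0, \tag{10}$$
for a large integer $C_2\ge12$. The token for $i$ then proceeds as follows.

1. It waits at the root while $\phi_o$ advances by $(1+\rho)|\hat x_i|$. This takes a time $(1\pm\rho)|\hat x_i|$.
2. It follows the route (6) with $z=a_i-p_i$ and $q=q_k$.
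3. It makes tours numbered $r=q_k,\dots,2q_k+q_{k+1}-1$, and is then retired. On each tour, it makes $i$ tick at its first visit to $i$. For $i=o$ this is the start of the tour.

Generation $k+1$ is launched at the root's own tick with $r=2q_k$. Generations of the same parity use the same labels.

Without errors, tour $r$ would reach $i$ at time $s_k+|\hat x_i|+a_i\cdot\tau+rT$. By (9), the actual wait cancels $a_i\cdot\tau$ to within $C\sigma_k$. The token makes at most $3m(r+1)$ hops before this tick. Hence the tick occurs at a time $t_{i,k,r}$ with
$$|t_{i,k,r}-s_k-rT|\le C\sigma_k+Cru+C'e^{-s_k}. \tag{11}$$
For $i=o$ the term $C\sigma_k$ is absent.

We must check that this schedule can be followed. Bound each hop error by $C_1c_1T$, using (8), and note that (8)–(10) give $\sigma_k\le CTq_k/C_2$. For $c_1$ small and $C_2$ large, the left side of (11) is then also at most $rT/100$. The same error bound holds for the start of tour $r$, whose nominal time is $s_k+rT-p_i\cdot\tau$, and likewise for the token's retirement.

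In particular $s_{k+1}\le s_k+2.02\,q_kT$, so every tour begun before $s_{k+1}$ has $r<2.5\,q_k\le2q_k+q_{k+1}$. The root therefore knows $q_{k+1}$ in time to retire generation $k$. Moreover, since $q_{k+1}\ge q_k/2$, that generation is retired by time
$$s_k+1.01(2q_k+q_{k+1})T<s_k+1.98(q_k+q_{k+1})T\le s_{k+2}.$$
No label is reused too early, which closes the induction behind (7).

We can now conclude. A race of $a$ takes time at least $\|a\|/C'$, so $q_k\le C's_k$ and
$$s_k+T\le s_{k+1}\le C's_k. \tag{12}$$
Since $s_0\le C'$, the launch times lie between two run-independent sequences that tend to infinity. All the limits below are therefore uniform over runs.

By (∗) and (9), $\limsup_k\sigma_k\le CD$. Every score is at least $u\|a\|$, so (10) gives $uq_k\le\max\{\frac23uq_{k-1},C_2\sigma_k\}$. Thus $\limsup_k uq_k\le CD$ as well, and the right side of (11) has limit superior at most $CD$.

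Put $n_k=2\sum_{l<k}q_l$, and give tick $r$ of generation $k$ the number $n=n_k+r-q_0+1$. Each oscillator gets each positive number exactly once, at a time $O(n)$. Ticks with the same number differ asymptotically by at most $CD$.

Near a change of generation, this numbering need not be chronological. However, if two sequences tending to infinity eventually differ by at most $S$, then so do their increasing rearrangements, as one sees by comparing their counting functions. This proves Theorem 2, given (∗).

If $u=0$ and the network is non-resonant, then $D=0$ and the error in (11) tends to zero. Applied to the root, (11) gives $|s_{k+1}-s_k-2q_kT|\le C'e^{-s_k}$, which is summable. So $s_k-n_kT$ converges, late ticks are in chronological order, and $t_i^n=t_*+nT+o(1)$. This completes Theorem 1, again given (∗).

The construction also shows that the constant in the lower bound is sharp. On a resonant network with $u=0$, a root that is told the delays can use exact values $a_i\cdot\tau\in\{0,-h\}$. All nonzero waits then end together, and the limiting worst-case skew is $\rho h=D$.

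It remains to choose the order of the races and to treat generic delays. For nonzero $a$, the set of $\tau\in[0,1]^E$ with $|a\cdot\tau|<\|a\|^{1-m-\epsilon}$ has measure $O(\|a\|^{-m-\epsilon})$. This is summable over $a$, so almost all delays are generic by the Borel–Cantelli lemma.

Delays proportional to distances in the plane may lie on a lower-dimensional set, and need a theorem of Kleinbock and Margulis [15]. It states that if $1,f_1,\dots,f_{m-1}$ are linearly independent real analytic functions on a connected open set, then the vector $(1,f_1,\dots,f_{m-1})$ satisfies (3) almost everywhere. Edge lengths are analytic on the connected set of placements of $N$ distinct points. They are linearly independent, since each fails to be smooth where only its own two endpoints collide. Applying the theorem to their ratios shows that almost every placement is generic. This covers connected random geometric graphs.

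For $0<\epsilon<1$ define
$$\delta_l=2^{-l(m-1-\epsilon)},\qquad B_l=\{x\in\mathbb R^E:\ \|x\|\le2^l,\ |x\cdot\tau|\le\delta_l\}.$$
For generic delays with $m\ge2$, and all large $l$, we claim that
$$\#(\mathbb Z^E\cap16B_l)\le C'2^{2\epsilon l},\qquad \mathbb Z^E+\tfrac14B_l=\mathbb R^E. \tag{13}$$
The first statement holds because, by (3), the values of $a\cdot\tau$ at distinct integer points of $16B_l$ are at least $2^{-l(m-1+\epsilon)}/C'$ apart.

The second is a classical transference argument [16]. The body $B=\{\|x\|\le L,\ |x\cdot\tau|\le L^{1-m}\}$ has volume bounded below as $L\to\infty$. Let $\lambda_1\le\dots\le\lambda_m$ be its successive minima. By (3), $\lambda_1\ge L^{-o(1)}$. Minkowski's second theorem, $\lambda_1\cdots\lambda_m\operatorname{vol}B\le2^m$, then gives $\lambda_m\le L^{o(1)}$. Rounding coordinates with respect to $m$ independent integer vectors of $\lambda_mB$ shows that $\mathbb Z^E+\frac m2\lambda_mB=\mathbb R^E$. For $L=2^{l(1-\epsilon/(2m))}$ and large $l$, we have $\frac m2\lambda_mB\subset\frac14B_l$, which proves (13).

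Two consequences follow. First, $B_l$ meets every $A_{ij}$. Given $p\in A_{ij}$, choose $b\in\mathbb Z^E$ with $p/2-b\in\frac14B_l$, and take $p-2b$.

Second, every integer point $a$ of $B_{l+1}\subset2B_l$ is a sum of four integer points of $B_l$. Choose integer points $b_s\in sa/4+\frac14B_l$ for $s=0,\dots,4$, with $b_0=0$ and $b_4=a$, and take their consecutive differences.

The first consequence, with $2^l$ of order $u^{-1/m}$, gives $D\le C'u^{(m-1-\epsilon)/m}$. Conversely, any $a\in A_{ij}$ either has $u\|a\|\ge u^{1-1/m}$ or, by (3), has $|a\cdot\tau|\ge c_\epsilon u^{(m-1+\epsilon)/m}$. Hence $D=u^{1-1/m+o(1)}$. The lower bound on $S_n$ in Theorem 3 follows from (3) and (5), because its hypotheses give $P=O(n)$.

The second consequence lets the root find good vectors without racing all of them. For each rational $\epsilon\in(0,1)$ and each integer $l_0\ge1$, define a *search* with levels $l\ge l_0$. Each level opens with an idle race, in which both tokens make $2^l$ tours. Level $l_0$ then races every nonzero $a$ with $\|a\|\le2^{l_0}$. Each later level $l$ races those nonzero $a$ with $\|a\|\le2^l$ that are sums of four vectors kept at the previous level. Level $l$ keeps $0$ and those raced vectors with $|\hat x|\le2\delta_l$.

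The root does not know which $l_0$ is large enough, so it interleaves all the searches in the manner of Levin [17]. Number them $j=1,2,\dots$, and let the cost of a race be its value of $q$, which is proportional to its duration up to constant factors. The root always runs the next race of the search for which $2^j$ times its total cost, including that race, is least.

Until search $j$ has completed races of total cost $W$, search $j'$ spends at most $2^{j-j'}W$. Search $j$ therefore completes this work by time $C'2^jW$. Opening levels do not depend on measurements, and for large $l_0$ they race any given $a$ after a long idle race. This proves (∗) on every network.

Now let $u=0$ and let the delays be generic, with $m\ge2$. Fix $\epsilon$, and consider a search with $l_0$ large. After the idle race at level $l$, the quantity $\nu$ is exponentially small in $2^l$. Every race at that level thus has
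$$|\hat x-a\cdot\tau|\le\tfrac13|a\cdot\tau|+\tfrac12\delta_l .$$
By induction using the second consequence, the kept set contains $\mathbb Z^E\cap B_l$ and lies in $4B_l$. The next level races only points of $16B_l$, so by (13) its cost is at most $C'2^{l(1+2\epsilon)}$.

By the first consequence, at time $C'2^{l(1+2\epsilon)}$ every $A_{oi}$ has a record of score at most $C\delta_l$. Hence
$$\sigma_k\le C's_k^{-(m-1-\epsilon)/(1+2\epsilon)} .$$
By (12), tick $n$ belongs to a generation with $s_k\ge n/C'$. Since $\epsilon$ may be arbitrarily small, (11) gives $S_n\le n^{1-m+o(1)}$. This completes Theorem 3.

We have shown that arbitrary bounded drift prevents exact synchrony only on resonant networks. On every other network with fixed symmetric delays, the oscillators can take both their period and their common phase from delays that they do not know. For generic delays the benefit survives small jitter, and the number of links sets the exact exponents of both the residual skew and the convergence rate.

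The rule that establishes these limits is far from a simple response curve. It uses serial numbers, unbounded memory at the root and ever shorter bursts. Its pulse rate is bounded but very large, and it does not recover from corrupted states. Whether a simple self-stabilizing response can reach the same limits remains open.

---

[1] R. E. Mirollo and S. H. Strogatz, SIAM J. Appl. Math. **50**, 1645 (1990).

[2] Y.-W. Hong and A. Scaglione, IEEE J. Sel. Areas Commun. **23**, 1085 (2005).

[3] J. Nishimura and E. J. Friedman, Phys. Rev. Lett. **106**, 194101 (2011).

[4] J. Klinglmayr, C. Kirst, C. Bettstetter and M. Timme, New J. Phys. **14**, 073031 (2012).

[5] H. Lyu, *Global synchronization of pulse-coupled oscillators on trees*, arXiv:1604.08381.

[6] J. Nishimura, *Frequency adjustment and synchrony in networks of delayed pulse coupled oscillators*, arXiv:1401.2469.

[7] *Secure synchronization of heterogeneous pulse-coupled oscillators*, arXiv:2403.12218.

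[8] N. M. Freris, S. R. Graham and P. R. Kumar, IEEE Trans. Autom. Control **56**, 1352 (2011); N. M. Freris, H. Kowshik and P. R. Kumar, arXiv:0911.3357.

[9] J. Lundelius and N. Lynch, Information and Control **62**, 190 (1984).

[10] B. Patt-Shamir and S. Rajsbaum, *A theory of clock synchronization*, Proc. STOC (1994); R. Ostrovsky and B. Patt-Shamir, *Optimal and efficient clock synchronization under drifting clocks*, Proc. PODC (1999).

[11] *Gradient clock synchronization with practically constant local skew*, arXiv:2511.01420.

[12] R. F. Marzke and J. A. Wheeler, in *Gravitation and Relativity*, edited by H.-Y. Chiu and W. F. Hoffmann (Benjamin, 1964).

[13] I. Kanter *et al.*, *Nonlocal mechanism for cluster synchronization in neural circuits*, EPL **93**, 66001 (2011).

[14] K. Censor-Hillel, S. Cohen, R. Gelles and G. Sela, *Distributed computations in fully-defective networks*, Proc. PODC (2022).

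[15] D. Y. Kleinbock and G. A. Margulis, Ann. of Math. **148**, 339 (1998).

[16] J. W. S. Cassels, *An Introduction to Diophantine Approximation* (Cambridge University Press, 1957).

[17] L. A. Levin, Problems Inform. Transmission **9**, 265 (1973).
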